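# Linear-Time and Multi-Period Algorithms for the Departure Time and Speed Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Departure Time and Speed Optimization Problem (DSOP), a vehicle serves $n$ customers in a given order, each within a time window. Its speeds and its waiting times at the locations are chosen to minimize emissions and labor costs. The known exact algorithm handles one congestion period, at the start of the horizon, and builds a network with order $n^2$ arcs. We solve the same model, under both driver wage policies, with $O(n)$ arithmetic operations. We then allow every arc to have any number of periods, each with its own speed limits and convex cost rate. With $M$ arc-period pairs, this nonconvex problem reduces exactly to $O(nM\log M)$ convex programs. For rational data and the usual cubic cost rates, a feasible schedule within $\varepsilon$ of the optimum is found in time polynomial in the input length and $\log(1/\varepsilon)$. Finally, we show that one congestion period in the middle of the horizon can make the optimal speeds inexpressible by radicals.

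**Keywords:** Speed optimization, traffic congestion, scheduling, submodularity.

## 1 Introduction

Routing models that account for fuel consumption repeatedly need an optimal schedule for a fixed route. This subproblem was studied for ships by Fagerholt et al. (2010) and Hvattum et al. (2013), and for trucks within the pollution-routing problem of Bektaş and Laporte (2011). Without congestion it is convex. Kramer et al. (2015) optimize speeds and the departure time in quadratic time, Schoot Uiterkamp et al. (2022) obtain $O(n\log n)$ time for the maritime version, and He et al. (2017) treat arc-dependent costs. When travel times vary over the day but speed is not a decision, the algorithms of Hashimoto et al. (2008) and Blauth et al. (2022) apply.

Franceschetti et al. (2013) combined speed decisions with an initial congestion period, and gave a heuristic for the resulting *Departure Time and Speed Optimization Problem* (DSOP). Franceschetti et al. (2016) solved it exactly as a shortest path problem. Their network has order $n^2$ arcs, so building it takes at least quadratic time, and cubic time if the time windows are checked separately for each arc. Liu et al. (2023) let the single congestion period start at any time, and pair a tailored scheduling procedure with a routing heuristic. We know of no faster exact algorithm for the DSOP, and of no polynomial algorithm for an arbitrary number of congestion periods.

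In this paper, we improve the result of Franceschetti et al. (2016) in both respects. Theorem 1 solves their model with $O(n)$ operations, which is best possible because the input must be read. Theorem 2 allows arbitrarily many periods, with speed limits and convex cost rates that depend on the arc and the period. It reduces the problem to polynomially many convex programs, and gives polynomial time algorithms for cubic rates (to any accuracy) and piecewise linear rates (exactly). Proposition 4 shows that closed-form solutions in radicals do not extend to this setting.

Several of our tools are classical. Taut strings minimize all convex costs at once (Veinott, 1971), and they can be computed in linear time by the funnel technique (Lee and Preparata, 1984; Guibas et al., 1987). What Theorem 1 adds is that every way of leaving the congestion period can be priced on the part of the funnel that is about to be discarded. Theorem 2 uses lattice arguments (Topkis, 1978) and monotone matrix searching (Aggarwal et al., 1987). Its way of bounding the number of candidates resembles the "one angle, one split" rule of Chen and Han (1990). The Galois argument follows the approach of Bajaj (1988) and De Carufel et al. (2014) to geometric problems.

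The model is stated in §2 and its structure is studied in §3. The two algorithms are given in §4, an example in §5, and conclusions in §6. Proofs are collected in the Appendix.

## 2 Model

A vehicle follows the route $(0,1,\dots,n+1)$, where $0$ and $n+1$ are the depot and $n\ge1$. Arc $i$ joins locations $i$ and $i+1$ and has length $d_i>0$. Service at location $i\le n$ lasts $h_i\ge0$. At customer $i$ it must start in $[l_i,u_i]$, where $0\le l_i\le u_i\le\infty$, and we set $u_{n+1}=\infty$. The vehicle may wait at the locations but not between them. The arrival times $\mu_i$ and departure times $\rho_i$ must therefore satisfy
$$\rho_0\ge h_0,\qquad \mu_i\le u_i,\qquad \rho_i\ge\max\{\mu_i,l_i\}+h_i\qquad(i=1,\dots,n).\tag{1}$$
We put $\mu_0=0$.

In the *general model*, all events take place in a horizon $[0,T]$. For arc $i$, the horizon is divided into $m_i$ consecutive periods. During period $k$, the speed $v$ on this arc must lie in $[v^{min}_{ik},v^{max}_{ik}]\subset(0,\infty)$, and driving costs $f_{ik}(v)$ per unit of time. The function $f_{ik}$ is convex and continuous. Equal limits represent a speed imposed by traffic. We write $M=\sum_i m_i$ and $m=\max_i m_i$.

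### 2.1 Objective function

By Jensen's inequality, one speed per arc and period suffices. Let $\tau_k$ be the length of the intersection of $[\rho,\mu]$ with period $k$, and let $x_k$ be the distance covered in that period. The least emissions cost of traversing arc $i$ from time $\rho$ to time $\mu$ is
$$E_i(\rho,\mu)=\min\Big\{\sum_k\tau_kf_{ik}(x_k/\tau_k):\ \sum_kx_k=d_i,\ \ v^{min}_{ik}\tau_k\le x_k\le v^{max}_{ik}\tau_k\Big\}.\tag{2}$$
Terms with $\tau_k=0$ vanish, and $E_i=\infty$ if the constraints cannot be met.

The driver earns $D\ge0$ per unit of time until the return to the depot. Payment starts at time zero under the *early policy* ($\omega=0$), and at the start of service at the depot under the *late policy* ($\omega=1$). We may place all waiting at the depot before service, which then starts at $y=\rho_0-h_0$. The problem is to minimize, subject to (1),
$$\mathcal C=\sum_{i=0}^nE_i(\rho_i,\mu_{i+1})+D(\mu_{n+1}-\omega y).\tag{3}$$

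### 2.2 The basic model and its speed values

The *basic model* is that of Franceschetti et al. (2016). On every arc, the speed equals $v_{con}$ during $[0,a]$ and is chosen in $[v^{min},v^{max}]$ afterwards. The cost rate is always $Av+B+Cv^3$, with $A\ge0$ and $B,C>0$. Their analysis uses four speeds:
$$\underline v=\Big(\frac B{2C}\Big)^{1/3},\quad \overline v=\Big(\frac{B+D}{2C}\Big)^{1/3},\quad \hat v=\sqrt{\frac{B+Cv_{con}^3}{3Cv_{con}}},\quad \tilde v=\sqrt{\frac{B+D+Cv_{con}^3}{3Cv_{con}}}.$$
As they do, we assume $v^{min}\le\underline v$ and $\overline v\le v^{max}$.

The basic model has no end of horizon. However, idle time after $T_0=\max\{a,l_1,\dots,l_n\}$ can be removed without losing feasibility or raising the cost. It is thus a special case of the general model, with $T=T_0+\sum_i(h_i+d_i/v^{min})$.

### 2.3 Feasibility conditions

List the $N=2n+2$ event times in route order:
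$$(t_1,\dots,t_N)=(\rho_0,\mu_1,\rho_1,\dots,\rho_n,\mu_{n+1}).$$
Let $e_j$ be the value of $t_j$ when the vehicle always drives at the upper speed limit and leaves each location as early as possible. Every schedule has $t_j\ge e_j$. Hence the problem is feasible exactly when this earliest schedule meets the upper time window limits and ends by $T$. This is checked with $O(M)$ operations, and we assume it from now on. An optimal schedule then exists (see §A).

## 3 Structural Results

### 3.1 Leaving the congestion period in the basic model

Let $X_i=\sum_{k<i}d_k$ and $H_i=\sum_{k<i}h_k$. We use *net time*, which is clock time minus the service time already performed. It equals clock time minus $H_i$ on arrival at location $i$, and clock time minus $H_{i+1}$ on arc $i$. A schedule is drawn in the plane of position $x$ and net time $\theta$, where slopes are times per unit of distance.

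The term $Av$ contributes the constant $AX_{n+1}$ to the cost. Apart from this term, driving in congestion has slope $\lambda_c=1/v_{con}$ and costs $\kappa=B/v_{con}+Cv_{con}^2$ per unit of distance. As in Kramer et al. (2015), the least free-flow cost per unit of distance, when $\lambda$ units of time are available per unit of distance, is
$$\varphi(\lambda)=\begin{cases}\infty&\lambda<1/v^{max},\\ B\lambda+C/\lambda^2&1/v^{max}\le\lambda\le1/\underline v,\\ 3C\underline v^2&\lambda\ge1/\underline v.\end{cases}$$
It is attained by driving at speed $\max\{1/\lambda,\underline v\}$ and waiting at the next location. The function $\varphi$ is convex and nonincreasing.

We first describe the free-flow part of the trip. For a customer $i$, put
$$L_i=\max\{a,l_i\}-H_i,\qquad R_i=u_i-H_i,$$
and call $\{X_i\}\times[L_i,R_i]$ *gate* $i$. Let $j_0$ be the last customer with $u_{j_0}<a$, or $0$ if there is none. The gates after $j_0$ are nonempty.

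For $j_0\le j\le n$ and $x<X_{j+1}$, a *$j$-path* from $(x,\theta)$ is a polygonal line through points $(X_i,\theta_i)$, $i=j+1,\dots,n+1$, with $\theta_i\in[L_i,R_i]$ for $i\le n$. A link of horizontal length $d$ and slope $\lambda$ costs $d\varphi(\lambda)$. The cost of the path is the sum of its link costs plus $D\theta_{n+1}$. Let $W_j(x,\theta)$ be the infimum of this cost.

A path is *taut* if its last slope is $\overline\lambda=1/\overline v$, its slope increases only at upper ends of gates, and its slope decreases only at lower ends of gates.

**Lemma 1.** *A taut $j$-path from $(x,\theta)$ has cost $W_j(x,\theta)$, whether this value is finite or not.*

We next describe the congested part. Set $\alpha_0=0$, $\beta_0=\infty$ and
$$\gamma_i=\min\{a,u_i\}-H_i-\lambda_cX_i,\qquad \beta_i=\min\{\beta_{i-1},\gamma_i\}\qquad(1\le i\le n+1),$$
$$\alpha_i=\max\{\alpha_{i-1},\,l_i-H_i-\lambda_cX_i\}\qquad(1\le i\le n).$$
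Call location $j$ *admissible* if $\alpha_{i-1}\le\gamma_i$ for $i=1,\dots,j$. This means that $j$ can be reached feasibly by time $a$.

With $L_0=\infty$, the *entry set* of arc $j$ is the union of a horizontal and a vertical segment:
$$Q_j=\{(x,a-H_{j+1}):X_j\le x<X_{j+1}\}\ \cup\ \{(X_j,\theta):a-H_{j+1}\le\theta\le L_j\}.$$
For $(x,\theta)\in Q_j$, write $w=\theta-\lambda_cx$ and
$$F_j(x,\theta)=\kappa x-\omega D\min\{\beta_j,w\}+W_j(x,\theta).$$

**Proposition 1.** *In the basic model, the optimal cost is $AX_{n+1}+DH_{n+1}$ plus the smallest of the following values, and this smallest value is attained:*

*(i) $F_j(x,\theta)$, for admissible $j$ with $j_0\le j\le n$ and points $(x,\theta)\in Q_j$ with $w\ge\alpha_j$;*

*(ii) $(\kappa+D\lambda_c)X_{n+1}+D(\max\{y,\alpha_n\}-\omega y)$ with $y=\omega\beta_{n+1}$, if $n+1$ is admissible.*

*A minimizer, together with a cheapest path from it in case (i), yields an optimal schedule in $O(n)$ operations.*

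### 3.2 Period patterns in the general model

In terms of the event times, the objective is
$$c_0(t_1)+\sum_{j=1}^{N-1}c_j(t_j,t_{j+1})+Dt_N.$$
Here $c_0(\rho)=-\omega D(\rho-h_0)$ for $\rho\ge h_0$, and $c_0(\rho)=\infty$ otherwise. For an arc, $c_{2i+1}=E_i$. For a customer, $c_{2i}(\mu,\rho)$ is $0$ if the constraints (1) of customer $i$ hold, and $\infty$ otherwise. To treat the last term like the others, we add a dummy variable and put $c_N(t_N,t_{N+1})=Dt_N$.

These functions need not be convex. For instance, an arc can be cheap before and after a peak and expensive during it. They do have the following property.

**Lemma 2.** *For $1\le j\le N$, $s\le s'$ and $t\le t'$,*
$$c_j(s,t)+c_j(s',t')\le c_j(s,t')+c_j(s',t).$$

Each event $t_j$ is the start or the end of one arc. The periods of that arc cut $[e_j,T]$ into $q_j$ closed *cells*
$$I_{j,k}=[b_{j,k-1},b_{j,k}],\qquad k=1,\dots,q_j,$$
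and $\sum_jq_j\le2M$. A *pattern* of length $j$ is a vector $p=(p_1,\dots,p_j)$ of cell indices. Define
$$G_p(t)=\min\Big\{c_0(t_1)+\sum_{g=1}^jc_g(t_g,t_{g+1}):\ t_g\in I_{g,p_g}\ (g\le j),\ \ t_{j+1}=t\Big\}.$$
The empty pattern has $G=c_0$. Computing $G_p(t)$ for given $p$ and $t$ is a convex program with $O(M)$ variables and linear constraints (see §A). We call it a *pattern program*.

Let $V_j(t)$ be the minimum of $G_p(t)$ over all patterns of length $j-1$. This is the least cost of a partial schedule with $t_j=t$. In particular, $V_{N+1}$ is constant and equals the optimal cost. There can be exponentially many patterns, but the next result allows almost all of them to be discarded.

**Proposition 2.** *(i) For $j\le N$, $V_j(t)$ is finite for every $t\in[e_j,T]$.*

*(ii) If $p\le p'$ componentwise and $s\le t$, then*
$$G_p(s)+G_{p'}(t)\le G_p(t)+G_{p'}(s).$$

## 4 Algorithms

### 4.1 A linear-time algorithm for the basic model

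We represent $W_j$ by a doubly linked list $\Gamma_j$ of *pencils* of lines. Consecutive pencils share their boundary line. There are two types.

- An *anchored pencil* consists of the lines through a gate endpoint $(X,\Theta)$, its *anchor*, with slopes in a closed interval. They are ordered by increasing slope. The anchor stores a continuation path, through a pointer, and the cost $K$ of that path.
- A *parallel pencil* consists of the lines of slope $\overline\lambda$ with intercepts in a closed interval. They are ordered from top to bottom.

The intervals may be unbounded or reduced to a point. The *path of a line* $\ell$ from $(x,\ell(x))$ follows $\ell$ to the anchor and then follows the stored continuation. In a parallel pencil, it follows $\ell$ up to $X_{n+1}$. If $\ell$ has slope $\lambda$, the respective costs are
$$K+(X-x)\varphi(\lambda)\qquad\text{and}\qquad(X_{n+1}-x)\varphi(\overline\lambda)+D\,\ell(X_{n+1}).\tag{4}$$

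The list $\Gamma_n$ is one parallel pencil containing all lines of slope $\overline\lambda$. For $j>j_0$, we turn $\Gamma_j$ into $\Gamma_{j-1}$ as follows.

- Scanning from the front, find the line $\ell^+$ through $(X_j,R_j)$. Replace all earlier lines by the pencil anchored at this point whose slopes are at most that of $\ell^+$. Skip this step if $R_j=\infty$.
- Scanning from the back, find the line $\ell^-$ through $(X_j,L_j)$. Replace all later lines by the pencil anchored at this point whose slopes are at least that of $\ell^-$.

The new anchors store the paths of $\ell^+$ and $\ell^-$, respectively.

**Lemma 3.** *Let $j_0\le j\le n$ and $x<X_{j+1}$. As $\ell$ runs through $\Gamma_j$, the height $\ell(x)$ decreases strictly and continuously from $+\infty$ to $-\infty$. The path of each line $\ell$ from $(x,\ell(x))$ is a taut $j$-path. Hence (4) gives $W_j(x,\ell(x))$.*

For $j>j_0$, call a pencil of $\Gamma_j$ *active* if it is the one in which the backward scan finds $\ell^-$, or a later one. All pencils of $\Gamma_{j_0}$ are active.

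**Lemma 4.** *Every point of $Q_j$ at which $F_j$ is finite lies on a line of an active pencil. For one pencil, the points of $Q_j$ on its lines that have $w\ge\alpha_j$ and finite $F_j$ form at most four segments. On each of them, $O(1)$ operations find a minimizer of $F_j$ or show that there is none.*

**Algorithm 1.**

1. Compute the quantities of §3.1. If $n+1$ is admissible, record the value in Proposition 1(ii).
2. For $j=n,n-1,\dots,j_0$:
   - if $j$ is admissible, apply Lemma 4 to each active pencil of $\Gamma_j$ and record the minimizers;
   - if $j>j_0$, turn $\Gamma_j$ into $\Gamma_{j-1}$.
3. Return the schedule of the best recorded candidate.

**Theorem 1.** *Under either wage policy, Algorithm 1 finds an optimal schedule for the basic model. Once $\underline v,\overline v,\hat v,\tilde v$ have been computed, it uses $O(n)$ arithmetic operations and comparisons on real numbers, and $O(n)$ storage.*

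### 4.2 A polynomial algorithm for the general model

A pattern program is *solved with tolerance* $\delta\ge0$ if we correctly report infeasibility, or return a feasible solution whose value is within $\delta$ of the minimum. The *estimate* is the returned value, or $\infty$ in the infeasible case.

The algorithm maintains a list $\mathcal P_j$ of patterns of length $j$ that is componentwise nondecreasing. It compares patterns only at cell boundaries, so it never has to find where two functions $G_p$ cross.

**Algorithm 2.**

1. Let $\mathcal P_0$ contain the empty pattern.
2. For $j=1,\dots,N$:
   - write $\mathcal P_{j-1}=(p^1,\dots,p^J)$, set $r_0=1$ and $r_{q_j}=J$, and call Split$(0,q_j)$;
   - let $\mathcal P_j$ list the patterns $(p^r,k)$ for $k=1,\dots,q_j$ and, for each $k$, for $r=r_{k-1},\dots,r_k$.
3. Solve the program of every pattern in $\mathcal P_N$ and return the best schedule found.

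The procedure Split$(k',k'')$ does nothing if $k''=k'+1$. Otherwise it sets $k=\lfloor(k'+k'')/2\rfloor$ and estimates $G_{p^r}(b_{j,k})$ for $r_{k'}\le r\le r_{k''}$. It lets $r_k$ be an index with the smallest estimate, and calls Split$(k',k)$ and Split$(k,k'')$.

**Proposition 3.** *Suppose that the pattern programs are solved with tolerance $\delta$, and let $\Delta_j=\delta\sum_{g\le j}\lceil\log_2q_g\rceil$. For $0\le j\le N$, the list $\mathcal P_j$ is componentwise nondecreasing, has $1+\sum_{g\le j}(q_g-1)$ members, and satisfies*
$$\min_{p\in\mathcal P_j}G_p(t)\le V_{j+1}(t)+\Delta_j\qquad\text{for all }t\in[0,T].$$

**Theorem 2.** *Consider the general model under either wage policy.*

*(i) Algorithm 2 solves $O(nM\log(m+1))$ convex programs, each with $O(M)$ variables and linear constraints. If they are solved with tolerance $\delta$, it returns a feasible schedule whose cost exceeds the optimum by at most $2M\delta$. For $\delta=0$ the schedule is optimal.*

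*(ii) Let the data be rational and $f_{ik}(v)=A_{ik}v+B_{ik}+C_{ik}v^3$ with $C_{ik}\ge0$. For any rational $\varepsilon\in(0,1)$, a feasible schedule whose cost is within $\varepsilon$ of the optimum can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(iii) If the data are rational and each $f_{ik}$ is given as a maximum of affine functions, an optimal schedule can be found in polynomial time.*

Part (ii) covers any number of daily peaks, congestion that differs between arcs, and fuel consumption that depends on the load carried on each arc. The time windows and speed limits are met exactly.

## 5 Numerical illustration

Theorem 1 expresses an optimal schedule through four radicals, whereas Theorem 2(ii) approximates one. The following instance explains this difference.

Take $n=2$, $T=20$, $(d_0,d_1,d_2)=(2,19,1)$ and $(h_0,h_1,h_2)=(0,5,0)$. The time windows are $[0,20]$ and $[19,19]$. On all arcs the speed equals $1$ during $[1,5]$ and lies in $[1,2]$ at other times. The cost rate is $2+v^3$, the wage is $D=1$, and the early policy applies. The only essential difference from the basic model is that congestion starts after time zero.

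In the optimal schedule, the vehicle leaves at once at a speed of about $1.616$. It meets the congestion and reaches customer 1 at about time $1.384$. The congestion ends during service, and the next arc is driven at a speed of about $1.506$.

**Proposition 4.** *In this instance, the optimal initial speed is unique and cannot be expressed by radicals over the rational numbers.*

## 6 Conclusions

The DSOP with an initial congestion period can be solved with a linear number of operations. With arbitrarily many arc-dependent periods and convex cost rates, it reduces to polynomially many convex programs, although closed-form solutions are lost. The results are worst-case bounds, and we have not tested the algorithms computationally. Theorem 2(ii) relies on a general convex solver, and we have not tried to minimize the degree of its running time. Whether several congestion periods can be handled in time close to linear in $M$ remains open.

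## A The pattern programs

Fix a pattern and the value of the last event. Every event then lies in a known period of its arc. If an arrival period precedes the departure period of the same arc, the program is infeasible. Otherwise, after adding the constraints $\rho_i\le\mu_{i+1}$, each duration $\tau_k$ in (2) is an affine function of the event times.

Take the event times and the distances $x_k$ as variables. There are $O(M)$ of them, and the cell constraints, (1) and (2) define a polytope with $O(M)$ constraints. The objective is an affine function plus a sum of terms $\tau f(x/\tau)$. Each term is the perspective of a convex function, so it is convex. It is also continuous on the cone $v^{min}\tau\le x\le v^{max}\tau$, $\tau\ge0$, because $f$ is continuous and bounded on its speed interval.

Every feasible pattern program therefore attains its minimum. Since there are finitely many patterns, an optimal schedule exists.

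For the running time we use the following consequence of the ellipsoid method (Grötschel et al., 1988, Chapters 4 and 6). Suppose that a convex function on the whole space can be evaluated at rational points in polynomial time, and has a Lipschitz constant of polynomial encoding length. Given a polytope defined by rational inequalities and a rational $\delta>0$, one can detect that the polytope is empty or find a rational point of it whose value is within $\delta$ of the minimum. The time is polynomial in the encoding length and $\log(1/\delta)$.

For $f(v)=Av+B+Cv^3$ with $C\ge0$, the perspective agrees on the cone with
$$Ax+B\tau+C\max_{v^{min}\le v\le v^{max}}(3v^2x-2v^3\tau).$$
This is a maximum of linear functions of $(x,\tau)$. It is thus convex on the whole plane, with a Lipschitz constant of polynomial encoding length. The derivative of the inner expression in $v$ is $6v(x-v\tau)$. The maximum is therefore attained at a speed limit or at $v=x/\tau$, and can be evaluated exactly. Hence pattern programs with cubic rates can be solved with tolerance $\delta$ in polynomial time.

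If $f$ is a maximum of affine functions, its perspective is a maximum of linear functions. The pattern program is then a linear program and can be solved exactly in polynomial time.

## B Proofs

### B.1 Lemma 1

For large $\nu$, let $\varphi_\nu$ agree with $\varphi$ on $[1/v^{max},\infty)$ and continue to the left as an affine function of slope $-\nu$. Then $\varphi_\nu$ is finite and convex, and it increases to $\varphi$ as $\nu\to\infty$. Its right derivative at $\overline\lambda$ is $B-2C\overline v^3=-D$.

Let $\lambda_j,\dots,\lambda_n$ be the slopes of the taut path, and let $g_i$ be the right derivative of $\varphi_\nu$ at $\lambda_i$. Take another $j$-path from the same point. Let $z_i$ be its height minus that of the taut path at $X_i$ for $i>j$, and put $z_j=0$. By convexity, its $\varphi_\nu$-cost exceeds that of the taut path by at least
$$\sum_{i=j}^ng_i(z_{i+1}-z_i)+Dz_{n+1}=\sum_{i=j+1}^n(g_{i-1}-g_i)z_i,$$
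where we used $g_n=-D$.

If $g_{i-1}<g_i$, the slope increases at $X_i$. The taut path is then at $R_i$, so $z_i\le0$. If $g_{i-1}>g_i$, it is at $L_i$, so $z_i\ge0$. Every term is therefore nonnegative. Letting $\nu\to\infty$ proves the lemma. □

### B.2 Proposition 1

Suppose that service at the depot starts at $y\ge0$, and that the vehicle drives at $v_{con}$ and never waits unnecessarily. By induction, its net times of arrival at and departure from location $i$ are
$$\lambda_cX_i+\max\{y,\alpha_{i-1}\}\qquad\text{and}\qquad\lambda_cX_i+\max\{y,\alpha_i\}.\tag{5}$$
Extra waiting can only increase them. Thus locations $1,\dots,j$ can be reached feasibly by time $a$ exactly when $j$ is admissible and $y\le\beta_j$. For admissible $j$ we have $\beta_j\ge0$.

*Every schedule costs at least the constant plus one of the listed values.* Take a feasible schedule and let $j$ be the last location with $\mu_j\le a$. Then $j\ge j_0$, location $j$ is admissible, and $y\le\beta_j$.

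If $j=n+1$, all driving is congested, and (5) bounds the labor cost from below. The expression $\max\{y,\alpha_n\}-\omega y$ is minimized on $[0,\beta_{n+1}]$ at $y=\omega\beta_{n+1}$. This gives (ii).

Now let $j\le n$. We choose a point $(x,\theta)\in Q_j$ with $w\ge\max\{y,\alpha_j\}$.

- If $\rho_j\le a$, take the position and net time of the vehicle at time $a$. This point lies on the horizontal part of $Q_j$. The inequality follows from (5).
- If $\rho_j>a$, take $x=X_j$ and $\theta=\max\{a-H_{j+1},\ \lambda_cX_j+\max\{y,\alpha_j\}\}$. By (5), $\theta\le\rho_j-H_{j+1}$. For $j\ge1$ we also have $\lambda_cX_j+\max\{y,\alpha_{j-1}\}\le a-H_j$, and hence $\theta\le L_j$. The point therefore lies on the vertical part.

Put $\theta_i=\max\{\mu_i,l_i\}-H_i$ for $j<i\le n$, and $\theta_{n+1}=\mu_{n+1}-H_{n+1}$. Since $\mu_i>a$ for $i>j$, these values define a $j$-path from $(x,\theta)$. The height gained on each link is at least the corresponding free-flow driving time. As $\varphi$ is nonincreasing, the schedule costs at least
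$$AX_{n+1}+DH_{n+1}+\kappa x-\omega Dy+W_j(x,\theta).$$
Finally, $y\le\min\{\beta_j,w\}$, so the last three terms sum to at least $F_j(x,\theta)$.

*Every finite listed value yields a schedule.* For (ii), use the schedule (5).

For (i), set $y=\min\{\beta_j,w\}\ge0$ and follow (5) up to location $j$. Leave $j$ at net time $\lambda_cX_j+w$, which is allowed because $w\ge\max\{y,\alpha_j\}$. If $(x,\theta)$ is on the horizontal part, the vehicle reaches $x$ at clock time $a$. If it is on the vertical part, the vehicle leaves $j$ no earlier than $a$.

Then follow a $j$-path of finite cost from $(x,\theta)$. Drive each link of slope $\lambda$ at speed $\max\{1/\lambda,\underline v\}$, and start service at customer $i$ at time $\theta_i+H_i\in[l_i,u_i]$. This schedule is feasible and takes $O(n)$ operations to construct. For a cheapest path, which exists by Lemmas 1 and 3, it costs at most $AX_{n+1}+DH_{n+1}+F_j(x,\theta)$.

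Applying the first part to an optimal schedule shows that the smallest listed value is attained and gives the optimal cost. □

### B.3 Lemma 2

For $j=N$ the two sides are equal. In the other cases we may assume that the right-hand side is finite.

For a customer $i$, finiteness gives $s'\le u_i$ and $t\ge\max\{s',l_i\}+h_i$. Both terms on the left are then zero.

For an arc, finiteness gives $s\le s'<t\le t'$. Take optimal trajectories on $[s,t']$ and on $[s',t]$. The first is not behind the second at time $s'$, and is not ahead of it at time $t$. By continuity, they occupy the same position at some time in $[s',t]$.

Exchange their remaining parts at that time. This gives trajectories on $[s,t]$ and $[s',t']$ that respect the speed limits and have the same total cost. Replacing the speeds within each period by their time average preserves the limits and, by convexity, does not increase the cost. □

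### B.4 Proposition 2

*Part (i).* If $t_j$ is a departure, follow the earliest schedule and wait until $t$.

If $t_j$ is an arrival, driving at the upper speed limits from time $e_{j-1}$ to time $t\ge e_j$ would cover at least the length of the arc. By continuity, some departure time $\rho\ge e_{j-1}$ makes this distance exactly the length of the arc. Follow the earliest schedule and wait until $\rho$. The upper time window limit of this arrival belongs to $c_j$, so it plays no role in $V_j$.

*Part (ii).* Assume that the right-hand side is finite, and take vectors of event times attaining $G_p(t)$ and $G_{p'}(s)$. If $p_g=p'_g$, their $g$-th entries lie in the same cell. If $p_g<p'_g$, the entry of the first vector is at most that of the second.

Their componentwise minimum therefore has pattern $p$ and ends at $s$, and their componentwise maximum has pattern $p'$ and ends at $t$. Passing to these two vectors leaves the sum of the $c_0$ terms unchanged. By Lemma 2, it does not increase the sum of the two $c_g$ terms for any $g\ge1$. □

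### B.5 Lemma 3

We use backward induction on $j$. Both claims are immediate for $\Gamma_n$. Assume them for $\Gamma_j$, with $j>j_0$.

Since $X_j<X_{j+1}$, the line $\ell^-$ exists and is unique, and so does $\ell^+$ if $R_j<\infty$. The line $\ell^+$ does not come after $\ell^-$, and the retained lines are exactly those that meet gate $j$.

Fix $x<X_j$. On the retained lines, the height at $x$ is strictly decreasing by induction. In a new pencil with anchor $(X_j,\Theta)$, it equals $\Theta-\lambda(X_j-x)$, which decreases strictly with $\lambda$. The new pencils join the retained part at $\ell^+$ and $\ell^-$, and their slopes extend to $-\infty$ and $+\infty$, respectively. If $R_j=\infty$, the front of the list is unchanged. This proves the first claim.

The path of a retained line crosses gate $j$ without bending. The path of a new front line reaches the upper end of the gate with a slope at most that of $\ell^+$, and continues along $\ell^+$. The path of a new back line reaches the lower end with a slope at least that of $\ell^-$, and continues along $\ell^-$. All these paths are taut.

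Subdividing a straight link does not change its cost, so (4) is the cost of the path. By Lemma 1, it equals $W_j$ for a line of $\Gamma_j$. □

### B.6 Lemma 4

By Lemma 3, each point of $Q_j$ lies on one line $\ell$ of $\Gamma_j$. If $F_j$ is finite there, the slope of $\ell$ is at least $1/v^{max}>0$. For $j>j_0$, this implies $\ell(X_j)\le L_j$. Indeed, on the vertical part this holds by definition, and on the horizontal part $\ell(X_j)\le a-H_{j+1}\le L_j$. Thus $\ell$ is $\ell^-$ or a later line, which proves the first claim.

Fix a pencil. If it is anchored, we may assume $K<\infty$ and restrict its slopes to $\lambda\ge1/v^{max}$. Its lines meet each of the two parts of $Q_j$ in an interval, possibly empty, whose ends are found by solving linear equations. Impose $w\ge\alpha_j$ and cut at $w=\beta_j$. This leaves at most four segments. On each of them,
$$-\omega D\min\{\beta_j,w\}=\text{constant}-\eta w,\qquad \eta\in\{0,D\}.$$
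There are three cases.

*Parallel pencil.* By (4), $F_j$ is affine on the segment, so it suffices to inspect its slope and the ends of the segment.

*Anchored pencil, vertical segment.* Here $\theta=\Theta-\lambda(X-X_j)$, and
$$F_j=\text{constant}+(X-X_j)\,[\varphi(\lambda)+\eta\lambda].$$
The bracket is convex. It is minimized at $1/\underline v$ if $\eta=0$, and at $1/\overline v$ if $\eta=D$. We project this value onto the interval of slopes of the segment.

*Anchored pencil, horizontal segment.* Put $v=1/\lambda$. Then $X-x=(\Theta-\theta)v$, where $\Theta-\theta$ is a positive constant. Hence
$$F_j=\text{constant}+(\Theta-\theta)\,[v\varphi(1/v)-(\kappa+\eta\lambda_c)v].$$
The function $v\varphi(1/v)$ equals $3C\underline v^2v$ for $v\le\underline v$, and $B+Cv^3$ for $\underline v\le v\le v^{max}$. Moreover, $\kappa\ge3C\underline v^2$ because $\underline v$ minimizes $B/v+Cv^2$.

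On its domain, the bracket is therefore nonincreasing up to $\sqrt{(\kappa+\eta\lambda_c)/(3C)}$ and strictly increasing beyond this value. The value is $\hat v$ if $\eta=0$, and $\tilde v$ if $\eta=D$. We project it onto the closure of the interval of speeds of the segment. The only end that can be missing is $x=X_{j+1}$, which is the end with the lowest speed. If the projection falls on a missing end, there is no minimizer. Otherwise the projection is a minimizer. □

### B.7 Theorem 1

If the smallest value in Proposition 1 is of type (ii), it is recorded in Step 1. Otherwise it is attained at a point of one of the segments of Lemma 4. The function $F_j$ has a minimizer on that segment, so Step 2 records a point with the same value. All recorded candidates are among those of Proposition 1. The best one therefore yields an optimal schedule.

Step 1 takes $O(n)$ operations, and at most $2n+1$ pencils are ever created. In an iteration with $j>j_0$, each of the two scans visits the pencils that it deletes and one more. The active pencils are those visited by the backward scan. The last iteration visits each remaining pencil once. Each visit costs $O(1)$ operations by (4) and Lemma 4, so Step 2 takes $O(n)$ operations.

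At most $2n$ anchors are created. We keep them, with their pointers, after their pencils are deleted. The path of the best candidate, and hence the schedule, is then recovered in $O(n)$ operations. □

### B.8 Proposition 3

We use induction on $j$, the case $j=0$ being immediate. By construction,
$$1=r_0\le r_1\le\dots\le r_{q_j}=J.$$
Both $r$ and $k$ are nondecreasing along the new list, so $\mathcal P_j$ is componentwise nondecreasing. Its length is
$$\sum_{k=1}^{q_j}(r_k-r_{k-1}+1)=J+q_j-1.$$

Write $G_r$ for $G_{p^r}$ and $b_k$ for $b_{j,k}$. We claim that every call Split$(k',k'')$ at depth $g$ of the recursion satisfies
$$\min_{r_{k'}\le r\le r_{k''}}G_r(t)\le V_j(t)+\Delta_{j-1}+g\delta\qquad\text{for all }t\in[b_{k'},b_{k''}].\tag{6}$$
At depth zero, this is the induction hypothesis.

Suppose that (6) holds for a call that selects $r^*=r_k$. By (6) and Proposition 2(i), some $G_r(b_k)$ in the range is finite. Hence $G_{r^*}(b_k)$ is finite, and
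$$G_{r^*}(b_k)\le G_r(b_k)+\delta\qquad\text{for }r_{k'}\le r\le r_{k''}.$$
Take $r$ in this range and $t$ with $G_r(t)<\infty$. Suppose that either $r>r^*$ and $t\le b_k$, or $r<r^*$ and $t\ge b_k$. In both cases, Proposition 2(ii) gives
$$G_{r^*}(t)+G_r(b_k)\le G_{r^*}(b_k)+G_r(t).$$
The right-hand side is finite, so all four terms are finite, and $G_{r^*}(t)\le G_r(t)+\delta$.

Thus discarding the indices above $r^*$ to the left of $b_k$, and those below $r^*$ to its right, raises the minimum by at most $\delta$. This proves (6) for the two calls at the next depth.

The depth is at most $\lceil\log_2q_j\rceil$. Applying (6) to the calls Split$(k-1,k)$ gives
$$\min_{r_{k-1}\le r\le r_k}G_r(s)\le V_j(s)+\Delta_j\qquad\text{for all }s\in I_{j,k}.$$
Since $G_{(p,k)}(t)=\min_{s\in I_{j,k}}\{G_p(s)+c_j(s,t)\}$, we conclude that
$$\min_{p\in\mathcal P_j}G_p(t)\le\min_{s\in[e_j,T]}\{V_j(s)+c_j(s,t)\}+\Delta_j=V_{j+1}(t)+\Delta_j.\qquad\square$$

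### B.9 Theorem 2

By Proposition 3, some pattern in $\mathcal P_N$ has a value within $\Delta_N$ of the optimum. Step 3 adds an error of at most $\delta$. Since $\lceil\log_2q\rceil\le q-1$, the total error is at most
$$\delta\Big(1+\sum_j(q_j-1)\Big)\le2M\delta.$$
The returned solution is feasible for a pattern program of length $N$, so it is a feasible schedule.

Every list has at most $2M$ members. In iteration $j$, there are $q_j-1$ calls that solve programs, and the call Split$(k',k'')$ solves $r_{k''}-r_{k'}+1$ of them. Among calls at the same depth, the differences $r_{k''}-r_{k'}$ sum to less than $2M$. The iteration therefore solves at most $2M\lceil\log_2q_j\rceil+q_j-1$ programs.

Summing over $j$ and adding Step 3 gives at most $2MN\lceil\log_2m\rceil+4M$ programs. This proves (i).

The remaining work is polynomial. The data of each program consist of input numbers and the earliest times $e_j$. Each $e_j$ is obtained from $e_{j-1}$ by an affine map whose coefficients are computed directly from the input, so these times have polynomial encoding length. Parts (ii) and (iii) now follow from §A, with $\delta=\varepsilon/(2M)$ and $\delta=0$, respectively. □

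### B.10 Proposition 4

Service at customer 2 takes place at time $19$. The last arc and the labor cost are therefore independent of the earlier decisions. The cost per unit of distance is $2/v+v^2$, which is strictly increasing on $[1,2]$ and equals $3$ at $v=1$.

Let $t=\mu_1$. Since $t\ge1$, arc 1 is driven after the congestion, in at most $\tau=14-t$ units of time. Feasibility requires $\tau\ge19/2$. As $\tau<19$, it is best to use all this time, at a cost of $2\tau+6859/\tau^2$. This cost increases strictly with $t$.

Arc 0 always costs at least $6$, and this cost is attained for $t=2$. Every optimal schedule therefore has $t\in[1,2]$. It covers a distance $v=3-t\in[1,2]$ before time $1$. The unique cheapest way of doing so is to leave at time zero at speed $v$, and arc 0 then costs $2+v^3+3(2-v)$.

With $\tau=11+v$, the two arcs together cost
$$v^3-v+30+\frac{6859}{(11+v)^2}.$$
This function is strictly convex on $[1,2]$. Its derivative is negative at $1$ and positive at $2$. The unique minimizer thus satisfies $(3v^2-1)(11+v)^3=13718$, which means that $\tau$ is a root of
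$$P(\tau)=3\tau^5-66\tau^4+362\tau^3-13718.$$

Since $13718=2\cdot19^3$, Eisenstein's criterion at the prime $2$ shows that $P$ is irreducible over the rationals. By Descartes' rule of signs, $P$ has no negative root and at most three positive roots. Its signs at $0,7,12,13$ are $-,+,-,+$, so it has exactly three real roots.

The Galois group of $P$ contains a 5-cycle, by irreducibility, and a transposition, given by complex conjugation. It is therefore $S_5$, which is not solvable. Hence neither $\tau$ nor $v=\tau-11$ can be expressed by radicals. □
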